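\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\AP}{\textup{AP}}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\pred}[1]{\textit{#1}}

\title{Saving a Stratum of PDDL Axioms Can Require Doubling the Arity of Derived Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grundke and Röger showed that stratified PDDL axiom programs, programs with a
single stratum and least fixed point logic express the same queries. Their
compilation into a single stratum doubles the maximal arity of the derived
predicates. We determine exactly how strata can be traded for arity. Over
finite structures with arbitrary basic predicates, and for $k,k',s,s'\geq 1$,
all programs with $s$ strata and derived predicates of arity at most $k$ can be
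rewritten with $s'$ strata and arity at most $k'$ if and only if $k'\geq 2k$,
or $k'\geq k$ and $s'\geq s$. In the worst case, doubling is thus necessary
even to save one stratum. The lower bound uses unordered structures and basic
predicates of arity up to $4k$. For the case that a linear order on the objects
is available, we give a polynomial-time compilation into a single stratum of
arity $k+1$.
\end{abstract}

\section{Introduction}

A state of a classical planning task determines which ground atoms over a
finite set of objects are true. Actions change the \emph{basic} predicates. The
\emph{derived} predicates are then computed by axioms, which are rules with
first-order bodies that are applied until nothing new follows.

For example, let $E$ be a basic predicate for the edges of a graph. The axioms
\begin{align*}
\pred{safe}(x)&\leftarrow\forall y\,(E(x,y)\rightarrow\pred{safe}(y))\\
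\pred{cyclic}()&\leftarrow\exists x\,\lnot\pred{safe}(x)
\end{align*}
detect whether the graph has a cycle. They form two \emph{strata}, because
\pred{safe} must be computed completely before it is negated. We can avoid the
negation by deriving the transitive closure of $E$ and testing it for a loop,
but then we use a binary predicate in place of a unary one.

The PDDL standard (Edelkamp and Hoffmann 2004) forbids negated derived
predicates in axioms, whereas Thiébaux, Hoffmann, and Nebel (2005) allow any
number of strata. Grundke and Röger (2026) proved that both formalisms are
equivalent to least fixed point logic. They also gave a compilation into a
single stratum, based on the stage comparison method of Moschovakis (1974) and
Immerman (1986). As in the example, it turns arity $k$ into arity $2k$. Since
the number of ground atoms is exponential in the arity, they identify this as a
critical obstacle for planners that ground the axioms.

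Their equivalence leaves open whether a better compilation exists, and whether
a smaller increase of the arity could at least remove some of the strata. The
known hierarchy theorems for fixed point logics (Grohe 1996; Kubierschky 2000)
compare consecutive or equal arities and do not answer these questions.

We write $\AP^k_s$ for the programs with at most $s$ strata whose derived
predicates have arity at most $k$. The arity of the basic predicates is not
restricted. Our contributions are as follows:
\begin{itemize}
\item In Section~\ref{sec:main}, we show for all $k,k',s,s'\geq1$ that on finite
structures $\AP^{k'}_{s'}$ is at least as expressive as $\AP^k_s$ if and only
if $k'\geq 2k$, or $k'\geq k$ and $s'\geq s$. The separating queries are
Boolean and use basic predicates of arity at most $4k$.
\item In Section~\ref{sec:related}, we relate this result to earlier
hierarchies for fixed point logic.
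\item In Section~\ref{sec:order}, we show that a single stratum of arity $k+1$
suffices if a basic predicate linearly orders the objects.
\end{itemize}
We begin with the axiom formalisms and the order-theoretic tool that the lower
bound needs.

\section{Background}

We use first-order logic with equality over finite relational vocabularies and
nonempty universes. An occurrence of a predicate is \emph{negative} if it is
negated in the negation normal form of the formula, and \emph{positive}
otherwise. The set $\mathbb N$ contains $0$.

\subsection{Axiom Programs}

\begin{definition}[Axiom Program]
An \emph{axiom} $P(\vec x)\leftarrow\varphi(\vec x)$ consists of an atom, its
\emph{head}, and a first-order formula, its \emph{body}. It \emph{affects} $P$.
A \emph{program} is a sequence $\langle\Pi_1,\dots,\Pi_s\rangle$ of finite sets
of axioms, called \emph{strata}. Each derived predicate is affected by exactly
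one stratum. It may occur positively in the bodies of this stratum, arbitrarily
in later strata, and not at all in earlier ones. The \emph{arity} of a program
is the maximal arity of its derived predicates.
\end{definition}

The strata are evaluated in order, starting from a structure for the basic
predicates. Let $R$ be a set of ground atoms of the predicates affected by
$\Pi$. We say that $R$ \emph{satisfies} $\Pi$ if it contains the head of every
ground instance of an axiom whose body is true under $R$. The stratum makes
true exactly the atoms in the least such set.

Our results concern finite structures, but one proof passes through countable
ones. For an ordinal $\alpha$, let $R_\alpha$ consist of the heads of all
instances whose body is true under $\bigcup_{\beta<\alpha}R_\beta$. The true
atoms are those in some $R_\alpha$, and the least such $\alpha$ is the
\emph{stage} of the atom. False atoms get the stage $\omega_1$, which exceeds
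all other stages in a countable structure.

\subsection{Expressiveness}

A \emph{query} is a program with a distinguished derived predicate. It maps
each finite basic structure to the interpretation of this predicate, and it is
\emph{Boolean} if the predicate is nullary. We write
$\AP^k_s\leq\AP^{k'}_{s'}$ if, over every basic vocabulary, each $\AP^k_s$ query
agrees with some $\AP^{k'}_{s'}$ query on all finite structures. If no derived
predicate occurs negatively, all strata can be merged without changing the
result (Thiébaux, Hoffmann, and Nebel 2005).

\subsection{Good Quasi-Orders}

Ramsey's theorem states that for every coloring of the $m$-element subsets of
an infinite set with finitely many colors, there is an infinite subset whose
$m$-element subsets all have the same color. The following notion is a
finite-dimensional version of the better-quasi-orders of Nash-Williams (1965).

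\begin{definition}[Good Quasi-Order]
Let $\preceq$ be a reflexive and transitive relation on $Q$, and let $h$ map the
$m$-element subsets of $\mathbb N$ to $Q$. A set $\{i_0<\dots<i_m\}$ is
\emph{rising} if $h(i_0,\dots,i_{m-1})\preceq h(i_1,\dots,i_m)$. We call
$\preceq$ \emph{good} if for all $m\geq1$ every such $h$ has a rising set.
\end{definition}

Well-orders are good, and by Ramsey's theorem so are equivalence relations with
finitely many classes. The preimage of a good quasi-order under a function is
good. For a good quasi-order and a given $h$, Ramsey's theorem yields within
every infinite subset of $\mathbb N$ an infinite set whose $(m+1)$-element
subsets are all rising. Hence finite intersections and finite products of good
quasi-orders are good. The case $m=1$ shows that every infinite sequence has an
infinite ascending subsequence. Consequently, every upward closed set in a good
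partial order is generated by finitely many minimal elements.

\section{Trading Strata for Arity}
\label{sec:main}

The upper bound is known. Each auxiliary predicate of the stage comparison
method compares two derived atoms, which gives the following.

\begin{theorem}[Grundke and Röger 2026, Section 5]
\label{thm:upper}
$\AP^k_s\leq\AP^{2k}_1$ for all $k,s\geq1$.
\end{theorem}

We will establish that $\AP^k_{s+1}\not\leq\AP^{2k-1}_s$
(Theorem~\ref{thm:lower}) and that strata cannot make up for an arity below $k$
(Theorem~\ref{thm:arity}). Together with Theorem~\ref{thm:upper}, this decides
all inclusions.

We fix $k,s\geq1$. Our structures carry hidden labels that tell when a tuple is
derived, where $\infty$ means never. We first show that first-order formulas
see little of these labels. The central step is that programs of arity $2k-1$
cannot tell large finite labels apart, and therefore behave in the same way on
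large finite structures and on infinite ones. We then carry out the separation
on the infinite structures.

\subsection{Networks}

\begin{definition}[Network]
The objects of a \emph{network} are partitioned into a set of \emph{outer}
objects and any number of nonempty \emph{rooms}. For each \emph{level}
$t\in\{1,\dots,s\}$, there are two kinds of \emph{nodes}:
\begin{itemize}
\item a \emph{cell} $(t,\vec v)$ for every tuple $\vec v$ of $k$ distinct
objects from one room, and
\item a \emph{gate} $(t,\vec c)$ for every tuple $\vec c$ of $2k$ distinct outer
objects.
\end{itemize}
Every node $x$ has a \emph{label} $\ell(x)\in\mathbb N\cup\{\infty\}$. The
network also has a set of wires and a set of links, subject to these conditions:
\begin{itemize}
\item A \emph{wire} $(g,e,v)$ consists of a gate $g$, a number $e\in\{0,1\}$ and
a cell $v$ on the level of $g$, such that $\ell(g)\leq\ell(v)+e$. Every gate has
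at most one wire into each room.
\item A \emph{link} $(g,g')$ consists of a gate $g$ on some level $t+1$ and a
gate $g'$ on level $t$, such that $\ell(g)=0$ or $\ell(g')<\infty$.
\end{itemize}
\end{definition}

We view a network as a basic structure with the following predicates.
$W_{t,e}(\vec c,\vec v)$ holds if $((t,\vec c),e,(t,\vec v))$ is a wire,
$L_t(\vec c,\vec c\,')$ holds if $((t+1,\vec c),(t,\vec c\,'))$ is a link, and
$S(\vec c)$ holds if $(1,\vec c)$ is a gate with label $0$. There are no other
basic predicates, so all arities are at most $4k$.

Every set $X$ of objects induces a subnetwork. We call $X$ \emph{closed} if,
whenever a gate in $X$ has a wire into a room that meets $X$, the cell of this
wire lies in $X$. Adding the objects of these cells creates no gates and meets
no further rooms. So every finite set has a closure, whose size is bounded in
terms of the size of the set.

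A \emph{type} $(n,\sigma)$ consists of $n\in\mathbb N\cup\{\omega\}$ and a sign
$\sigma\in\{+,-\}$. It \emph{admits} the finite labels up to $n$ (all of them if
$n=\omega$) on every level. It admits $\infty$ on the levels below $s$, and on
level $s$ if and only if $\sigma=+$.

\begin{definition}[Generic Network]
A network $\M$ with labels admitted by $(n,\sigma)$ is
\emph{$(n,\sigma,b)$-generic} if the following holds. Let $X$ be closed in $\M$,
and let $Y$ be a network with admitted labels and at most $b$ objects that
contains $X$ as a closed subnetwork. Then the identity on $X$ extends to an
isomorphism from $Y$ onto a closed subnetwork of $\M$.
\end{definition}

We obtain generic networks by the usual probabilistic argument for extension
axioms (Fagin 1976).

\begin{theorem}
\label{thm:generic}
For each sign $\sigma$ and all $n,b\in\mathbb N$ there is a finite
$(n,\sigma,b)$-generic network. There is also a countable network $\I^\sigma$
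that is $(\omega,\sigma,b)$-generic for all $b$.
\end{theorem}

\begin{proof}
We can build $Y$ from $X$ by (i) adding single objects to rooms that meet $X$,
then (ii) adding whole rooms, and then (iii) adding single outer objects. All
intermediate sets are closed in $Y$, so it suffices to realize single steps.

First take one room with $m$ objects and choose admitted labels for its cells
independently and uniformly. Consider fewer than $b$ of its objects and
prescribe the labels of the cells that arise from adding one more. The
remaining objects meet this demand independently, each with a probability of at
least some $p>0$ that does not depend on $m$. There are polynomially many
demands, and each fails with probability at most $(1-p)^{m-b}$. So for large
$m$ some room $Z$ meets all demands. In particular, every room with admitted
labels and at most $b$ objects embeds into $Z$.

Now fix $Z$ and take $m'$ copies of it and $m'$ outer objects. Choose the labels
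of the gates at random. Then choose for each gate and each room at random
between the legal wires and no wire, and toss a coin for each legal link. Steps
of kind (i) can be realized by the choice of $Z$. They add no wires and keep
the set closed, because $X$ is closed.

For the other steps, fix $X$ and condition on the labels of its gates, the
links between them and their wires into the rooms that meet $X$. A room
disjoint from $X$ realizes a step of kind (ii), under a fixed embedding into
$Z$, if each gate of $X$ makes the prescribed choice for this room. An outer
object realizes a step of kind (iii) if the new gates get the prescribed labels
and links and make the prescribed choice for each room that meets $X$. In both
cases the resulting set is closed. Different candidates depend on disjoint
random choices, and their probability of success has a positive lower bound
that does not depend on $m'$. So the same union bound applies.

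For $\I^\sigma$, take $m$ and $m'$ countably infinite and use distributions
that give every option a positive probability. Each of the countably many
demands is then met with probability $1$.
\end{proof}

We say that a network is \emph{$N$-large with sign $\sigma$} if it is
$\I^\sigma$, or if it is finite and $(n,\sigma,N)$-generic for some finite
$n\geq N$.

\subsection{The Separating Queries}

We use the abbreviations
\begin{align*}
\pred{on}_1(\vec c)&:=S(\vec c)\lor
 \exists\vec w\,(W_{1,1}(\vec c,\vec w)\land P_1(\vec w)),\\
\pred{on}_{t+1}(\vec c)&:=
 \exists\vec c\,'(L_t(\vec c,\vec c\,')\land\lnot\pred{on}_t(\vec c\,'))\lor
 \exists\vec w\,(W_{t+1,1}(\vec c,\vec w)\land P_{t+1}(\vec w))
\end{align*}
in the axioms
\begin{align*}
P_t(\vec v)&\leftarrow
 \forall\vec c\,(W_{t,0}(\vec c,\vec v)\rightarrow\pred{on}_t(\vec c))
 &&\text{in stratum }t\in\{1,\dots,s\},\\
\pred{fin}()&\leftarrow\forall\vec v\,P_s(\vec v)&&\text{in stratum }s,\\
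\pred{inf}()&\leftarrow\exists\vec v\,\lnot P_s(\vec v)&&\text{in stratum }s+1.
\end{align*}
So \pred{fin} is an $\AP^k_s$ query and its negation \pred{inf} is an
$\AP^k_{s+1}$ query.

\begin{theorem}
\label{thm:query}
In a $4k$-large network with sign $\sigma$, \pred{inf} is true if and only if
$\sigma=+$.
\end{theorem}

\begin{proof}
Genericity provides the following, each by an extension with at most $4k$
objects:
\begin{itemize}
\item[(a)] for every gate $g$ with finite label $i>0$, a wire $(g,1,v)$ with
$\ell(v)=i-1$,
\item[(b)] for every cell $v$ with label $\infty$, a wire $(g,0,v)$ with
$\ell(g)=\infty$,
\item[(c)] for every gate $g$ with label $0$ above level $1$, a link $(g,g')$
with $\ell(g')=\infty$.
\end{itemize}
We show by induction over $t$ that $\pred{on}_t$ holds for a gate of level $t$
exactly if its label is finite, and that $P_t(\vec v)$ is false exactly if
$(t,\vec v)$ is a cell with label $\infty$.

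The first disjunct of $\pred{on}_t$ holds exactly for the gates with label $0$.
For $t>1$, this follows from (c), the condition on links and the induction
hypothesis. Tuples that are not cells have no wires and are derived at once.
Every wire $(g,0,v)$ has $\ell(g)\leq\ell(v)$. With (a), an induction over $i$
therefore shows that the gates with label $i$ satisfy $\pred{on}_t$ and that
the cells with label $i$ are derived. Conversely, a gate with label $\infty$
only has wires to cells with label $\infty$. By (b), the set of all atoms
$P_t(\vec v)$ except those for cells with label $\infty$ thus satisfies the
axiom for $P_t$. This completes the induction.

By genericity, level $s$ has a cell with label $\infty$ exactly if $\sigma=+$.
\end{proof}

\subsection{First-Order Formulas on Networks}

A \emph{match} from $\M$ to $\M'$ is a bijection $f$ between finite closed sets
that is an isomorphism of the subnetworks if we ignore the labels. The empty
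map is a match, and so is the restriction of a match to a closed subset. A
match \emph{preserves} $\varphi(\vec x)$ if $\M\models\varphi(\vec o)$ implies
$\M'\models\varphi(f(\vec o))$ for all $\vec o$ in its domain. A predicate $P$ is
\emph{invariant} under $f$ if $f$ preserves both $P(\vec x)$ and
$\lnot P(\vec x)$.

For $N\geq1$, we write $a\sim_N a'$ if $a=a'$ or both labels are finite and at
least $N$.

\begin{definition}[$(t,N)$-Match]
Let $t\in\{1,\dots,s+1\}$ and $N\geq1$. A match $f$ is a \emph{$(t,N)$-match} if
for every node $x$ in its domain, with level $u$, the labels $a=\ell(x)$ and
$a'=\ell(f(x))$ satisfy
\begin{itemize}
\item $a\sim_N a'$ if $u<t$,
\item $a\sim_N a'$, or $a=\infty$ and $N\leq a'<\infty$, if $u=t$, and
\item $a'\geq\min(a,N)$ if $u=t+1$.
\end{itemize}
There is no condition for $u>t+1$. We call the $(s+1,N)$-matches
\emph{$N$-coarse}.
\end{definition}

These conditions are reflexive and transitive, and they get weaker as $N$
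decreases. A pair $(\sigma,\sigma')$ of signs is \emph{permitted for $t$} if
$t<s$, or $t=s$ and $(\sigma,\sigma')\neq(-,+)$, or $t=s+1$ and
$\sigma=\sigma'$.

\begin{theorem}
\label{thm:fo}
For every formula $\varphi$ in negation normal form, the following holds for
all sufficiently large $d$ and all $t$ and $N$. Let $\M$ and $\M'$ be
$(N+d)$-large networks whose signs are permitted for $t$, expanded by arbitrary
interpretations of the derived predicates. If all $(t,N)$-matches from $\M$ to
$\M'$ preserve the literals of $\varphi$ with derived predicates, then all
$(t,N+d)$-matches from $\M$ to $\M'$ preserve $\varphi$.
\end{theorem}

\begin{proof}
All $(t,N)$-matches preserve equalities, inequalities and basic literals. For
$S$, this holds because $t,N\geq1$. We show that a $(t,N+1)$-match $f$ extends
to a $(t,N)$-match that covers any given object of $\M$ (\emph{forth}) or of
$\M'$ (\emph{back}). The theorem follows by induction over $\varphi$, starting
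from the closure of the values of the free variables. It suffices that $d$
bounds the quantifier depth and the sizes of the closures that arise.

Let $Y$ be the closure of the matched set and the given object. We copy $Y$ to
the answering side. The old nodes keep the labels that they have on that side,
and a new node of level $u$ with label $a$ gets the label in the table below.
Here $T\geq N$ is a finite label admitted on the answering side that bounds the
finite labels of its old nodes. The symbol $\top$ stands for $\infty$ if this
label is admitted there on level $u$, and for $T$ otherwise.
\[
\begin{array}{cl|cc|ccc}
&&\multicolumn{2}{c|}{\text{gate}}&\multicolumn{3}{c}{\text{cell}}\\
&&a<\infty&a=\infty&a<N&N\leq a<\infty&a=\infty\\\hline
1&u<t&\min(a,N)&\infty&a&T&\infty\\
2&u=t,\text{ forth}&\min(a,N)&N&a&T&\top\\
3&u=t,\text{ back}&\min(a,N)&\infty&a&\top&\infty\\
4&u=t+1,\text{ forth}&\min(a,N)&N&\top&\top&\top\\
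5&u=t+1,\text{ back}&0&0&a&\top&\top\\
6&u>t+1&0&0&\top&\top&\top
\end{array}
\]
The new labels are admitted because the signs are permitted, and they meet the
conditions for a $(t,N)$-match. If the copy is a network, genericity realizes
it and we are done. So it remains to check the wires and links that involve a
new node. We write $a_x$ for the given label of node $x$ and $a^*_x$ for its
label in the copy.

Consider a wire $(g,e,v)$. We know $a_g\leq a_v+e$ and need
$a^*_g\leq a^*_v+e$.
\begin{itemize}
\item If $v$ is new and gets $\top$ or $\infty$, there is nothing to show.
\item If $v$ is new and gets the entry $T$ (rows 1 and 2), then $a_g$ is finite.
So $a^*_g$ is finite and at most $T$.
\item If $v$ is new and keeps a label $a_v<N$ (rows 1, 2, 3 and 5), then
$a_g\leq N$. This gives $a^*_g\leq a_g$, by the table if $g$ is new and by the
conditions on $f$ if $g$ is old.
\item Otherwise $v$ is old and $g$ is new. In rows 5 and 6 we have $a^*_g=0$. In
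rows 1 to 4 we have $a^*_v\geq\min(a_v,N)$, which settles the case
$a^*_g=\min(a_g,N)$. If $a^*_g=\infty$ (rows 1 and 3), then $a_v=\infty$ and
hence $a^*_v=\infty$.
\end{itemize}
Consider a link $(g,g')$ with $g'$ on level $u$. We know that $a_g=0$ or
$a_{g'}<\infty$ and need the same for the copy.
\begin{itemize}
\item If $u<t$, each of the two statements has the same truth value on both
sides.
\item If $u>t$, a new $g$ gets label $0$ and a new $g'$ gets a finite label.
\item Let $u=t$. Going forth, a new $g'$ gets a finite label, and going back, a
new $g$ gets label $0$. This leaves going forth with new $g$ and old $g'$, and
going back with old $g$ and new $g'$. In both cases, $a_g=0$ implies $a^*_g=0$,
and $a_{g'}<\infty$ implies $a^*_{g'}<\infty$.\qedhere
\end{itemize}
\end{proof}

\subsection{From Infinite to Finite Networks}

We now use the bound on the arity. A tuple of length at most $2k-1$ contains no
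gate, so its entries form a closed set. Moreover, at most one room contains $k$
or more distinct entries. If there is such a room, we call these entries, in
order of first occurrence, the \emph{core} of the tuple. All nodes in the tuple
lie in the core.

The \emph{shape} of a tuple records which entries are equal, which are outer
and which share a room. Two such tuples of the same shape define a match. The
\emph{profile} consists of the shape and the labels in the core. In
$\I^\sigma$, all profiles with admitted labels occur. By genericity and a
back-and-forth argument, tuples with the same profile are related by an
automorphism. So the stage of an atom in $\I^\sigma$ depends only on its
predicate and its profile.

In this subsection, we fix a program of arity at most $2k-1$ and a sign
$\sigma$. All networks have this sign, and we write $\I$ for $\I^\sigma$. Let
\[a\sqsupseteq_N a'\quad\text{iff}\quad a\sim_N a'\text{ and }a\geq a'.\]
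The partial order $\sqsubseteq_N$ is good, being the intersection of two good
quasi-orders. A match $f$ is \emph{$N$-descending} if
$\ell(x)\sqsupseteq_N\ell(f(x))$ for all nodes $x$ in its domain.

We want to show that derived atoms are preserved by $N$-descending matches. The
difficulty is that an argument like the one for Theorem~\ref{thm:fo} increases
$N$ with every stage, while we need one $N$ for all stages. We overcome this
with a quasi-order on rooms that takes the stages into account.

Fix a stratum $\Pi$. A \emph{pattern} $p$ of size $r$ assigns labels admitted in
$\I$ to the cells of a room $\{1,\dots,r\}$. An \emph{extension} of $p$ is a
pattern of size $r+1$ that agrees with $p$ on the old cells. The \emph{stage
vector} of $p$ has one entry for each predicate $P$ affected by $\Pi$, each
shape of its arguments that has a core, and each injective map from this core
to $\{1,\dots,r\}$. The entry is the stage in $\I$ of the $P$-atoms of this
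shape whose core is labeled like its image in $p$.

For patterns of equal size, we define:
\begin{itemize}
\item $p\succeq^0_N p'$ if $p(v)\sqsupseteq_N p'(v)$ for all cells $v$ and the
stage vector of $p$ is componentwise at least that of $p'$.
\item $p\succeq^{j+1}_N p'$ if $p\succeq^0_N p'$ and, with respect to
$\succeq^j_N$,
\begin{itemize}
\item[(A)] every extension of $p'$ is below some extension of $p$, and
\item[(B)] every extension of $p$ is above some extension of $p'$.
\end{itemize}
\end{itemize}
By induction over $j$, these are quasi-orders that get weaker as $j$ or $N$
decreases. The next theorem states that sufficiently large labels can be raised
arbitrarily.

\begin{theorem}
\label{thm:pump}
For all $j$, $N$ and $r$ there is a $K$ with the following property. Let $p'$ be
a pattern of size at most $r$, and let $J$ be a set of cells whose labels in
$p'$ are finite and at least $K$. Then for every $T\in\mathbb N$ there is a
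pattern $p\succeq^j_N p'$ whose labels on $J$ are at least $T$.
\end{theorem}

\begin{proof}
We first show by induction over $j$ that $\preceq^j_N$ is good on the patterns
of each fixed size, using the standard argument for power sets of
better-quasi-orders. For $j=0$, it is a preimage of a finite product of good
quasi-orders. For the inductive step, it suffices to show that the quasi-orders
defined by (A) and by (B) are good.

Suppose that $h$ has no rising set for (A). For $i_0<\dots<i_m$, let
$h'(i_0,\dots,i_m)$ be an extension of $h(i_0,\dots,i_{m-1})$ that is below no
extension of $h(i_1,\dots,i_m)$. As $h'(i_1,\dots,i_{m+1})$ is an extension of
$h(i_1,\dots,i_m)$, the map $h'$ has no rising set. This contradicts the
induction hypothesis. For (B), let $h'(i_0,\dots,i_m)$ be an extension of
$h(i_1,\dots,i_m)$ that is above no extension of $h(i_0,\dots,i_{m-1})$. Then
$h'(i_1,\dots,i_{m+1})$ is never above $h'(i_0,\dots,i_m)$, which is the same
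contradiction.

There are finitely many choices for the size and for $J$, so we may fix both.
If no $K$ works, let $p_K$ be a counterexample for each $K$. This sequence has
an infinite ascending subsequence. Its first member lies below patterns whose
labels on $J$ are arbitrarily large, so it is not a counterexample.
\end{proof}

\begin{theorem}
\label{thm:descend}
Let $N_0\geq1$. Suppose that the predicates of the strata before $\Pi$ are
invariant under all $N_0$-coarse matches from $\I$ to $N_0$-large networks. Then
there is an $N\geq N_0$ such that the atoms derived by $\Pi$ are preserved by all
$N$-descending matches from $\I$ to $N$-large networks.
\end{theorem}

\begin{proof}
Let the bodies of $\Pi$ be in negation normal form with quantifier depth at most
$q$, and let $r$ bound the size of the closure of $2k-1+q$ objects. For
$j=1,\dots,q$, let $N_j=\max(N_{j-1},K_j+1)$, where $K_j$ is the constant from
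Theorem~\ref{thm:pump} for $\succeq^{(j-1)r}_{N_{j-1}}$ and size $r$. Let
$N=\max(N_q,r)$ and let $\M$ be $N$-large.

We prove the statement by induction over the stage $\alpha$ of a true atom in
$\I$. Call a match $f$ from $\I$ to $\M$ a \emph{$j$-position} if
\begin{itemize}
\item $\ell(g)\sqsupseteq_{N_j}\ell(f(g))$ for all gates $g$ in its domain, and
\item for each room that meets its domain there is a pattern $p'$ with
\[p\succeq^{jr}_{N_j}p'\quad\text{and}\quad
p'(v)\sqsupseteq_N p''(v)\text{ for all cells }v,\]
where $p$ and $p''$ are the patterns of the matched part of the room and of its
image, numbered correspondingly.
\end{itemize}
Every $j$-position is $N_j$-descending. Every $N$-descending match is a
$q$-position, with $p'=p$.

\medskip\noindent
\emph{Claim 1.} Interpret the predicates of $\Pi$ in $\I$ by the atoms of stage
less than $\alpha$, and in $\M$ by all derived atoms. Then every $j$-position
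$f$ preserves the literals in the bodies of $\Pi$.

Since $f$ is $N_0$-coarse, this holds for basic predicates and for those of
earlier strata. The predicates of $\Pi$ occur only positively. Let $P(\vec o)$
have a stage less than $\alpha$. If $\vec o$ has no core, the restriction of $f$
to $\vec o$ is $N$-descending and the induction hypothesis applies. Otherwise
the core lies in one room, with patterns $p$, $p'$ and $p''$. Choose
$\vec o\,'$ in $\I$ with the shape of $\vec o$ and the core labels given by
$p'$. By the condition on stage vectors, $P(\vec o\,')$ has a stage less than
$\alpha$. The match from $\vec o\,'$ to $f(\vec o)$ is $N$-descending, so
$P(f(\vec o))$ is true by the induction hypothesis.

\medskip\noindent
\emph{Claim 2.} Let $j\geq1$ and let $f$ be a $j$-position on the closure of at
most $2k-1+q-j$ objects. For every further object of $\I$ or $\M$, the match $f$
extends to a $(j-1)$-position on the resulting closure.

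In each of the following cases, we describe the answer as a network, which
genericity then realizes. Let $T\geq N$ be a finite label admitted in $\M$ that
bounds the finite labels in the image of $f$. To \emph{cap} a label means to
replace a finite $a$ by $\min(a,T)$ and to keep $\infty$. Every label is
$\sqsupseteq_N$ its capped value.

\emph{Case 1: The object lies in a room that meets the matched set.} As the
matched sets are closed, no new wires appear. An object of $\I$ gives an
extension of $p$. We answer it with an extension of $p'$ by (B) and extend $p''$
by the capped new labels of $p'$. An object of $\M$ gives an extension of $p''$.
We extend $p'$ by the same new labels and answer with an extension of $p$ by
(A). In both cases, the superscript of $\succeq$ for this room decreases by one.

\emph{Case 2: The object is outer.} The closure adds at most $r$ objects to
rooms that are already met. We handle them first as in Case 1, which leaves
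superscripts of at least $(j-1)r$. Then we copy the outer object with the new
wires and links. If it was given in $\I$, a new gate with finite label $a$ gets
$\min(a,N_j)$, and $\infty$ is kept. The wires are legal because each cell
either has the same label on both sides or finite labels of at least $N_j$ on
both sides. If it was given in $\M$, the new gates keep their labels. The wires
are legal because no cell has a smaller label in $\I$ than in $\M$. In both
directions, matched gates agree on whether their label is $0$ and on whether it
is $\infty$, so the links are legal.

\emph{Case 3: The object lies in a new room.} The closure adds at most $r$
objects of this room, together with wires from old gates. If the room is in
$\I$ and the added part has pattern $p$, let $p'=p$ and obtain $p''$ by capping.
For a wire $(g,e,v)$ we have $\ell(f(g))\leq\ell(g)\leq p(v)+e$. If $p(v)$ is
finite, we also have $\ell(f(g))\leq T$. So the copied wire is legal.

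If the room is in $\M$ and the added part has pattern $p''$, let $p'=p''$. Let
$J$ be the set of its cells that have a finite label and a wire from a gate
$f(g)$ with $\ell(f(g))\neq\ell(g)$. Both labels of such a gate are finite and
at least $N_j$, so the labels on $J$ are at least $N_j-1\geq K_j$. By
Theorem~\ref{thm:pump}, there is a $p\succeq^{(j-1)r}_{N_{j-1}}p'$ whose labels
on $J$ bound all finite gate labels in the domain of $f$. We answer with $p$. A
wire from a gate with two different labels ends in $J$ or at label $\infty$, so
it is legal. All other wires are legal because $p(v)\geq p''(v)$ for all $v$.
This proves Claim 2.

\medskip
Now let $P(\vec o)$ have stage $\alpha$ and let $f$ be an $N$-descending match,
restricted to $\vec o$. The body of some instance with head $P(\vec o)$ is true
in $\I$ under the atoms of stage less than $\alpha$. Since $f$ is a
$q$-position, the two claims show by induction over the formula that $f$
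preserves this body. So $P(f(\vec o))$ is derived in $\M$.
\end{proof}

\begin{theorem}
\label{thm:coarse}
For every program of arity at most $2k-1$ and each sign $\sigma$, there is an
$N$ such that all derived predicates are invariant under all $N$-coarse matches
from $\I^\sigma$ to $N$-large networks with sign $\sigma$.
\end{theorem}

\begin{proof}
We use induction over the strata. For the current stratum $\Pi$, let $N$ be the
number from Theorem~\ref{thm:descend}.

We first consider matches from $\I$ to itself. Fix a predicate of $\Pi$ and a
shape. By Theorem~\ref{thm:descend}, the vectors of core labels of the false
atoms form an upward closed set under the componentwise order $\sqsubseteq_N$.
This set is generated by finitely many minimal vectors. Choose $N'\geq N$
greater than all finite labels in these vectors, for all predicates and shapes.
If $a_0$ is an entry of a minimal vector, then $a\sqsupseteq_N a_0$ and
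$a\sim_{N'}a'$ imply $a'\sqsupseteq_N a_0$. So the predicates of $\Pi$ are
invariant under the $N'$-coarse matches from $\I$ to $\I$.

Let $d$ be as in Theorem~\ref{thm:fo} for all bodies of $\Pi$, and let $\M$ be
finite and $(N'+d)$-large. Let $R$ be the set of atoms in $\M$ that have the
predicate and profile of an atom derived by $\Pi$ in $\I$. If we interpret the
predicates of $\Pi$ in $\M$ by $R$, they are invariant under the $N'$-coarse
matches between $\I$ and $\M$, as are those of earlier strata. It remains to
show that $\Pi$ derives exactly $R$ in $\M$.

Matches that keep all labels are $N$-descending, so all atoms of $R$ are derived
by Theorem~\ref{thm:descend}. Conversely, let the body of an instance with head
$P(\vec o)$ be true in $\M$ under $R$, and let $\vec o\,'$ in $\I$ have the
profile of $\vec o$. By Theorem~\ref{thm:fo} with $t=s+1$, the match from
$\vec o$ to $\vec o\,'$ preserves the body. So $P(\vec o\,')$ is derived in $\I$
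and $P(\vec o)\in R$. Hence $R$ satisfies $\Pi$ and contains all derived atoms.
The statement thus holds up to $\Pi$ with the number $N'+d$.
\end{proof}

\subsection{One Level per Stratum}

We can now show that each stratum gets access to only one further level.

\begin{theorem}
\label{thm:levels}
For every program $\langle\Pi_1,\dots,\Pi_s\rangle$ of arity at most $2k-1$
there is an $N$ such that the following holds for all $t\leq s$. If
$(\sigma,\sigma')$ is permitted for $t$, the atoms derived by $\Pi_t$ are
preserved by all $(t,N)$-matches from $\I^\sigma$ to $\I^{\sigma'}$.
\end{theorem}

\begin{proof}
Let $N\geq1$ be as in Theorem~\ref{thm:coarse} for both signs. We use induction
over $t$ and only consider matches among $\I^+$ and $\I^-$ with permitted signs.
The permitted pairs of signs form a reflexive and transitive relation.

For $t'<t$, every $(t,N)$-match and its inverse are $(t',N)$-matches, and all
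signs are permitted for $t'$. By the induction hypothesis, the predicates of
earlier strata are therefore invariant under $(t,N)$-matches.

For $N'\geq N$, let $C_{N'}$ be the set of atoms of the predicates of $\Pi_t$, in
either network, whose images under all $(t,N')$-matches are true. The atoms of
$C_N$ are true, because the identity is such a match. By transitivity,
$(t,N)$-matches map $C_N$ into $C_N$.

We claim that $C_{N'}=C_N$. The inclusion $C_N\subseteq C_{N'}$ is clear. Let
$P(\vec o)\in C_{N'}$ and let a $(t,N)$-match map $\vec o$ to $\vec o\,'$. In the
network of $\vec o\,'$, choose a tuple $\vec o\,''$ of the same shape as follows.
If a cell has the labels $a$ in $\vec o$ and $a'$ in $\vec o\,'$, its label in
$\vec o\,''$ is
\[
a''=\begin{cases}
a'&\text{if }a'<N\text{ or }a'=\infty,\\
a&\text{if }N\leq a'<\infty\text{ and }N\leq a<\infty,\\
N'&\text{otherwise.}
\end{cases}
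\]
On the levels up to $t$ we get $a''=a$, except that $a=\infty$ and $a''=N'$ is
possible on level $t$. On level $t+1$ we get $a''\geq\min(a,N')$. So $\vec o$ and
$\vec o\,''$ define a $(t,N')$-match, and $P(\vec o\,'')$ is true. Since always
$a''\sim_N a'$, Theorem~\ref{thm:coarse} shows that $P(\vec o\,')$ is true. This
proves the claim.

Now interpret the predicates of $\Pi_t$ in both networks by $C_N$, and let $d$ be
as in Theorem~\ref{thm:fo} for all bodies of $\Pi_t$. If the body of an instance
is true, so are its images under all $(t,N+d)$-matches. As $C_N$ only contains
true atoms and these predicates occur positively, the images of the head are
derived. So the head lies in $C_{N+d}=C_N$. Hence $C_N$ satisfies $\Pi_t$ in both
networks and contains all derived atoms, as required.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $k,s\geq1$, the Boolean $\AP^k_{s+1}$ query \pred{inf} is not equivalent
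on finite structures to any $\AP^{2k-1}_s$ query.
\end{theorem}

\begin{proof}
Suppose that the nullary predicate $Q$ of an $\AP^{2k-1}_s$ program expresses
\pred{inf}. By adding empty strata, we may assume that there are exactly $s$
strata. Let $N\geq4k$ be as in Theorem~\ref{thm:coarse} for both signs. By
Theorem~\ref{thm:generic}, there are finite $N$-large networks $\M^+$ and $\M^-$
with the indicated signs.

By Theorem~\ref{thm:query}, $Q$ is true in $\M^+$. We apply the empty match three
times. By Theorem~\ref{thm:coarse}, $Q$ is true in $\I^+$. By
Theorem~\ref{thm:levels}, it is true in $\I^-$, since $(+,-)$ is permitted for
all $t\leq s$. By Theorem~\ref{thm:coarse}, it is true in $\M^-$. This contradicts
Theorem~\ref{thm:query}.
\end{proof}

The remaining separation is an arity hierarchy as known from Grohe (1996). We
include a proof for our setting, because it is short with the tools at hand.

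\begin{theorem}
\label{thm:arity}
For every $k\geq2$ there is a Boolean $\AP^k_1$ query that no program of arity
at most $k-1$ expresses on finite structures.
\end{theorem}

\begin{proof}
We use \pred{fin} for $s=1$. Given a program of arity at most $k-1$, let
$d\geq4k$ be as in Theorem~\ref{thm:fo} for all bodies and their negations. Let
$\M^+$ and $\M^-$ be finite and $(d+1)$-large. A match on fewer than $k$ objects
contains no node, so it is a $(1,d+1)$-match. We evaluate the program in both
networks in lockstep. By Theorem~\ref{thm:fo} with $t=N=1$, after every stage of
every stratum all derived predicates are still invariant under all matches from
$\M^+$ to $\M^-$. So no nullary predicate distinguishes the two networks, but
\pred{fin} does.
\end{proof}

Our main result now follows from Theorems~\ref{thm:upper}, \ref{thm:lower}
and~\ref{thm:arity}.

\begin{corollary}
\label{cor:main}
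Let $k,k',s,s'\geq1$. On finite structures with arbitrary basic predicates,
\[
\AP^k_s\leq\AP^{k'}_{s'}\quad\text{if and only if}\quad
k'\geq2k\ \text{ or }\ (k'\geq k\text{ and }s'\geq s).
\]
In all other cases there is a separating Boolean query whose basic predicates
have arity at most $4k$.
\end{corollary}

\begin{proof}
The first condition is sufficient by Theorem~\ref{thm:upper} and the second by
definition. If $k'<k$, we apply Theorem~\ref{thm:arity}. If $k'<2k$ and $s'<s$,
we apply Theorem~\ref{thm:lower} with $s'$ in place of $s$.
\end{proof}

\section{Relationship to Known Hierarchies}
\label{sec:related}

Dublish and Maheshwari (1989) studied fixed point queries of bounded arity.
Grohe (1996) proved that the arity hierarchies of several fixed point logics
and variants of Datalog are strict, already on finite graphs. In this respect,
his result is stronger than Theorem~\ref{thm:arity}. Kubierschky (2000) showed
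that $n+1$ nested $k$-ary fixed point operators are more expressive than $n$. In
these results, the weaker formalism has at most the arity of the stronger one.
In Theorem~\ref{thm:lower}, it may have almost twice the arity.

The case $k=s=1$ of our separation also follows from known results. A Boolean
$\AP^1_1$ query is false exactly if some set of atoms satisfies the stratum and
omits the query atom. Its negation is thus definable in existential monadic
second-order logic. Schwentick (1996) showed that connectivity of finite graphs
is not definable in this logic, even with a linear order. So non-connectivity of
ordered graphs is not an $\AP^1_1$ query. It is an $\AP^1_2$ query, because we
can mark the vertices that are reachable from the least one and then look for an
unmarked vertex.

In the terminology of fixed point logic, a single stratum is a simultaneous
positive induction without parameters. For $s=1$, Theorem~\ref{thm:lower} states
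that the negation of such a $k$-ary induction can require arity $2k$. For these
inductions, the stage comparison method is therefore optimal for every $k$.

\section{Eliminating Negative Occurrences with an Order}
\label{sec:order}

The networks of Section~\ref{sec:main} come without an order on the objects. A
compilation of planning tasks can add one to the initial state as a static
predicate. We show that this reduces the increase of the arity to one.

As in the characterization of polynomial time by Immerman (1986) and Vardi
(1982), we use tuples as time stamps. Recording all atoms known at each time
would again take arity $2k$. We instead derive one atom per step and record its
arguments in separate predicates.

\begin{theorem}
\label{thm:order}
Let $k,s\geq1$. From an $\AP^k_s$ query we can compute in polynomial time an
$\AP^{k+1}_1$ query that agrees with it on all finite structures in which the
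basic predicate $<$ is a strict linear order.
\end{theorem}

\begin{proof}
By adding dummy arguments, we may assume that all derived predicates have arity
$k$. One more axiom recovers the query predicate at the end. By combining
axioms, we may assume that each predicate has a single axiom with distinct head
variables. Consider a stratum with the axioms
$P_i(\vec x)\leftarrow\varphi_i(\vec x)$ for $i\in\{1,\dots,m\}$ on a universe
$U$.

We order $\{1,\dots,m\}\times U^k$ lexicographically and use its elements both
for the atoms $P_i(\vec x)$ and for the \emph{steps} $\tau$ of the following
process. In each step, we pick the least atom that has not yet been picked and
whose body is true under the atoms picked so far. If there is none, the step is
idle. All picked atoms are derivable. If some step is idle, the picked atoms
satisfy the stratum, and otherwise all atoms get picked. So the process picks
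exactly the derived atoms.

The new predicate $\pred{pick}_{i,j}(\tau,y)$ shall state that step $\tau$ picks a
$P_i$-atom with $j$-th argument $y$, and $\pred{idle}(\tau)$ that the step is idle.
The first component of $\tau$ is part of the predicate name, and quantification
over it is a finite disjunction or conjunction. So the arities are $k+1$ and
$k$. We abbreviate
\begin{align*}
\pred{skip}_i(\tau,\vec x):={}&\pred{idle}(\tau)\lor
 \bigvee\nolimits_{i'\neq i}\exists y\,\pred{pick}_{i',1}(\tau,y)\\
 &\lor\bigvee\nolimits_{j}\exists y\,(\pred{pick}_{i,j}(\tau,y)\land y\neq x_j),\\
\pred{in}_i(\tau,\vec x):={}&\exists\tau'\big(\tau'<\tau\land
 \bigwedge\nolimits_j\pred{pick}_{i,j}(\tau',x_j)\big),\\
\pred{out}_i(\tau,\vec x):={}&\forall\tau'(\tau'<\tau\rightarrow
 \pred{skip}_i(\tau',\vec x)).
\end{align*}
Let $\varphi_i^{+}(\tau,\vec x)$ and $\varphi_i^{-}(\tau,\vec x)$ result from
$\varphi_i(\vec x)$ by replacing each atom $P_{i'}(\vec z)$ of the stratum with
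$\pred{in}_{i'}(\tau,\vec z)$ and with $\lnot\pred{out}_{i'}(\tau,\vec z)$,
respectively. With
$\pred{pass}_i(\tau,\vec x):=\pred{in}_i(\tau,\vec x)\lor\lnot\varphi_i^-(\tau,\vec x)$,
we add the following axioms to the stratum:
\begin{align*}
\pred{pick}_{i,j}(\tau,y)\leftarrow{}&\exists\vec x\,\Big(y=x_j\land
 \pred{out}_i(\tau,\vec x)\land\varphi_i^+(\tau,\vec x)\\
 &\quad\land\bigwedge\nolimits_{i'}\forall\vec z\,
 \big((i',\vec z)<(i,\vec x)\rightarrow\pred{pass}_{i'}(\tau,\vec z)\big)\Big)\\
\pred{idle}(\tau)\leftarrow{}&\bigwedge\nolimits_i\forall\vec z\,
 \pred{pass}_i(\tau,\vec z)\\
\bar P_i(\vec x)\leftarrow{}&\forall\tau\,\pred{skip}_i(\tau,\vec x)
\end{align*}
Since each $\varphi_i$ is positive in $P_1,\dots,P_m$, the new predicates occur
only positively.

The bodies for step $\tau$ depend only on the \pred{pick} and \pred{idle} atoms of
earlier steps. Suppose that these have their intended values in the fixed point.
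Then $\pred{in}_i$ holds exactly for the atoms picked before $\tau$, and
$\pred{out}_i$ exactly for the others. So $\pred{pass}_i$ holds exactly for the atoms
that are not eligible in step $\tau$, and the atoms for step $\tau$ get their
intended values as well. By induction this holds for all steps, and hence
$\bar P_i$ is the complement of $P_i$.

We do this for every stratum and finish like Grundke and Röger (2026). We
replace every negative occurrence $P(\vec z)$ of a derived predicate, including
those in the new axioms, by $\lnot\bar P(\vec z)$ and merge the strata. A stratum
with $m$ predicates contributes $O(m^2k)$ axioms of polynomial size.
\end{proof}

For $k=1$, the bound $k+1$ is optimal by the argument on non-connectivity in
Section~\ref{sec:related}.

\section{Conclusion and Future Work}

We refined the equivalence of stratified and single-stratum PDDL axioms to a
complete classification by arity and number of strata. On finite structures with
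arbitrary basic predicates, arity $2k$ removes all negated derived predicates
from a program of arity $k$, whereas arity $2k-1$ does not suffice in general to
save one stratum. With a linear order on the objects, arity $k+1$ removes all of
them.

Our lower bound is a worst-case result. It uses basic predicates whose arity
grows with $k$ and recursion through universal quantifiers. We do not know
whether it holds for all $k$ over a fixed vocabulary, such as that of graphs, or
for queries given in stratified Datalog. On ordered structures, we leave open
whether arity $k$ already suffices for $k\geq2$.

The compilation of Section~\ref{sec:order} has $O(|U|^{k+1})$ ground derived atoms
for a fixed program, compared to $O(|U|^{2k})$ for stage comparison. Its bodies
contain additional quantifiers, however, so whether planners benefit from it has
to be determined experimentally.

\section*{References}

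\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Dublish, P.; and Maheshwari, S.~N. 1989. Expressibility of Bounded-Arity
Fixed-Point Query Hierarchies. In \emph{Proc.\ PODS 1989}.
\item Edelkamp, S.; and Hoffmann, J. 2004. PDDL2.2: The Language for the
Classical Part of the 4th International Planning Competition. Technical Report
195, University of Freiburg.
\item Fagin, R. 1976. Probabilities on Finite Models. \emph{Journal of Symbolic
Logic}, 41(1): 50--58.
\item Grohe, M. 1996. Arity Hierarchies. \emph{Annals of Pure and Applied Logic},
82(2): 103--163.
\item Grundke, C.; and Röger, G. 2026. PDDL Axioms Are Equivalent to Least Fixed
Point Logic. In \emph{Proc.\ ICAPS 2026}. Extended version: arXiv:2510.14412.
\item Immerman, N. 1986. Relational Queries Computable in Polynomial Time.
\emph{Information and Control}, 68: 86--104.
\item Kubierschky, M. 2000. Yet Another Hierarchy Theorem. \emph{Journal of
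Symbolic Logic}, 65(2): 627--640.
\item Moschovakis, Y.~N. 1974. \emph{Elementary Induction on Abstract
Structures}. North-Holland.
\item Nash-Williams, C.~St.~J.~A. 1965. On Well-Quasi-Ordering Infinite Trees.
\emph{Proceedings of the Cambridge Philosophical Society}, 61: 697--720.
\item Schwentick, T. 1996. On Winning Ehrenfeucht Games and Monadic NP.
\emph{Annals of Pure and Applied Logic}, 79(1): 61--92.
\item Thiébaux, S.; Hoffmann, J.; and Nebel, B. 2005. In Defense of PDDL Axioms.
\emph{Artificial Intelligence}, 168(1--2): 38--69.
\item Vardi, M.~Y. 1982. The Complexity of Relational Query Languages. In
\emph{Proc.\ STOC 1982}, 137--146.
\end{list}

\end{document}
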